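# A smoothing method with moving bases: cube-root iteration bounds for approximately solving semidefinite and hyperbolic programs with bounded slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function of $n$ variables under an affine conic constraint given by a hyperbolicity cone of degree $m$, such as the cone of $m\times m$ semidefinite matrices. We assume that a strictly feasible point $x^0$ is known and that the slack of some solution is at most $\kappa$ times the slack of $x^0$. One can take $\kappa=2$ if the feasible set is symmetric about $x^0$. Our method smooths the support function of a base of the polar cone and moves this base with the iterate. Each subproblem minimizes the objective plus a convex quadratic over one ball, and is a convex trust-region problem when the objective is linear or quadratic. For $\epsilon\le 1/(2\kappa)$, a given bound on the initial optimality gap is reduced by the factor $5\epsilon$ after $\widetilde O((m\kappa/\epsilon)^{1/3})$ subproblems. For semidefinite constraints, $m$ can be replaced by $\min\{m,n\}$. These bounds improve on the square-root iteration bounds of interior point methods when $\kappa/\epsilon$ is polynomially smaller than that square root. In particular, spectral norm approximation with arbitrary data can be solved to relative error $\epsilon$ with $\widetilde O((\min\{m,n\}/\epsilon)^{1/3})$ trust-region subproblems.

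**Key words.** Semidefinite programming, hyperbolic programming, smoothing, moving balls, iteration complexity

**MSC codes.** 65Y20, 90C22, 90C25, 90C60

## 1. Introduction

Semidefinite and, more generally, hyperbolic constraints arise in control, combinatorial optimization and matrix approximation [12, 21]. This paper concerns the number of simple subproblems needed to handle such a constraint. We study the problem

$$
\min_{x\in\mathbb R^n}\ \psi(x)\qquad\text{s.t.}\qquad G(x)\in\mathcal K, \tag{1.1}
$$

where $\mathcal K$ is a cone in a finite-dimensional real Hilbert space $\mathbb Y$, under the following assumption (the notation is explained in section 2).

**Assumption 1.1.** In problem (1.1),

(i) $-\mathcal K$ is the closed hyperbolicity cone of a polynomial $p$ of degree $m$, and is pointed;

(ii) $\psi:\mathbb R^n\to\mathbb R$ is convex, and the slack $S(x):=-G(x)=Ax+b$ is affine with $A$ injective;

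(iii) we are given $x^0$ with $G(x^0)\in\operatorname{int}\mathcal K$, and numbers $\kappa\ge1$ and $\Delta>0$, such that some solution $x^*$ satisfies

$$S(x^*)\preceq\kappa S(x^0)\qquad\text{and}\qquad\psi(x^0)-\psi(x^*)\le\Delta .$$

Item (i) covers $\mathbb R^m_-$, $\mathcal S^m_-$ and products of second-order cones. For $\kappa>1$, the first inequality in (iii) says that $x^0-(x^*-x^0)/(\kappa-1)$ is feasible. It therefore holds with $\kappa=2$ when the feasible set is symmetric about $x^0$.

Xu, Pong and Sze [26] asked whether a conic constraint can be handled through subproblems with a single inequality constraint. They fix a compact base of $\mathcal K^\circ$, smooth its support function, and apply the moving balls approximation of [3]. Their first-order method allows nonlinear $G$ and difference-of-convex $\psi$. In the convex case, their analysis gives $O(\epsilon^{-2})$ iterations, with constants that depend on the scaling of the data. For affine constraints, accelerated smoothing gives $\widetilde O(\epsilon^{-1})$ iterations, with a factor proportional to a Euclidean radius [20, 23].

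When subproblems may use general quadratic forms, the benchmark is the interior point method. It needs $\widetilde O(\sqrt m)$ Newton systems [12, 21]. For semidefinite constraints, Song and Zhang [24] recently extended the barrier of Lee and Sidford [17], which leads to $\widetilde O(\sqrt n)$.

At moderate accuracy, the square root can be beaten when the constraint is a maximum of affine functions or of Euclidean norms [7, 8]. For $\ell_\infty$ regression, Carmon et al. [6] obtained $\widetilde O(m^{1/3}\epsilon^{-2/3})$ linear systems, and Jambulapati, Liu and Sidford [14] obtained $\widetilde O(n^{1/3}\epsilon^{-2/3})$. These two results are the closest to ours. Both use the fact that the Hessian of the log-sum-exp function changes by a bounded factor on a small ball, and this fact is false for matrices (Remark 2.5). Can subproblems with one inequality constraint nevertheless beat the square root for semidefinite and hyperbolic constraints?

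We show that they can. Our subproblems have the form

$$
\min_{x}\ \psi(x)+(\text{a convex quadratic in }x)\qquad\text{s.t.}\qquad\|x-c\|\le r, \tag{1.2}
$$

where $\|\cdot\|$ is a Euclidean norm chosen by the method. A *step* consists of forming and solving one problem (1.2), or forming and factorizing one positive definite $n\times n$ matrix. We work in exact arithmetic. For linear or quadratic $\psi$, problem (1.2) reduces to an eigendecomposition and one-dimensional root finding. If also $\mathcal K=\mathcal S^m_-$, a step costs about as much as a dense interior point iteration.

Under Assumption 1.1 and for $0<\epsilon\le1/(2\kappa)$, we find a strictly feasible $x$ with $\psi(x)-\psi(x^*)\le5\epsilon\Delta$ in

- $\widetilde O((m\kappa/\epsilon)^{1/3})$ steps for every hyperbolicity cone (Theorem 3.5);
- $\widetilde O((n\kappa/\epsilon)^{1/3})$ steps when $\mathcal K=\mathcal S^m_-$ (Theorem 4.3).

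In our bounds, $\widetilde O$ hides only absolute constants and powers of $\log(m/\epsilon)$. For spectral norm approximation, the parameters $\kappa$ and $\Delta$ can be removed (Corollary 4.4). To our knowledge, no bound with a dimension exponent below $1/2$ was known for that problem, even at fixed accuracy.

The proofs have three ingredients. First, the theorems of Stahl [25] and Helton and Vinnikov [13] show that the curvature of the smoothing is stable along each line, and this weaker property suffices for acceleration. Second, every interior point of the cone determines a base [26, Lemma 2.1], and we use the base determined by the current slack. Each outer iteration then requires only a constant smoothing accuracy, and a solution stays within $\widetilde O(\sqrt{m\kappa/\epsilon})$ ball radii. This resembles rescaling methods for conic feasibility [22]. Third, for semidefinite constraints, we replace $m$ by $n$ through a multiplicative update of the base that builds the base and the norm together.

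Section 2 collects preliminaries. Section 3 presents and analyzes the method for hyperbolicity cones. Section 4 treats semidefinite constraints, and section 5 contains concluding remarks.

## 2. Notation and preliminaries

### 2.1. Notation

We write $y\succeq z$ if $y-z\in-\mathcal K$, and $y\succ z$ if $y-z\in\operatorname{int}(-\mathcal K)$. For symmetric matrices these symbols denote the semidefinite order, and $\langle U,V\rangle=\operatorname{tr}(UV)$. Directional derivatives are written $\varphi'(x)[h]$ and $\varphi''(x)[h,h]$. The closed ball of the Euclidean norm in use is $B(c,r)$. Throughout,

$$
\psi^*:=\psi(x^*),\qquad s^*:=S(x^*),\qquad C:=e^{14},\qquad \ell:=\log(m/\epsilon).
$$

### 2.2. Properties of hyperbolicity cones

A homogeneous polynomial $p$ of degree $m$ is hyperbolic in direction $w$ if $p(w)\ne0$ and, for every $y$, the polynomial $t\mapsto p(tw-y)$ has only real roots $\lambda^w_1(y)\ge\dots\ge\lambda^w_m(y)$. Its closed hyperbolicity cone is $\{y:\lambda_m^w(y)\ge0\}$. By [11], this cone is convex, and each of its interior points is a direction of hyperbolicity that defines the same cone. For $\mathcal K=\mathcal S^m_-$, we take $p=\det$, and the $\lambda_i^W(V)$ are the eigenvalues of $W^{-1/2}VW^{-1/2}$.

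For $w\succ0$, define

$$
\operatorname{tr}_w(y):=\sum_i\lambda_i^w(y),\qquad \|y\|_w^2:=\sum_i\lambda_i^w(y)^2,\qquad |y|_w:=\max_i|\lambda_i^w(y)| .
$$

Since $|y|_w=\min\{t:-tw\preceq y\preceq tw\}$, we have $|y|_{w'}\le|y|_w$ whenever $w'\succeq w$. We also have

$$
p(w+ty)=p(w)\prod_i\bigl(1+t\lambda_i^w(y)\bigr). \tag{2.1}
$$

Logarithmic differentiation gives $\operatorname{tr}_w(y)=p'(w)[y]/p(w)$ and $\|y\|_w^2=-(\log|p|)''(w)[y,y]$. Thus $\|\cdot\|_w^2$ is a quadratic form, and it is positive definite because $\mathcal K$ is pointed.

The following consequence of [13] was established in [18].

**Theorem 2.1.** *For $w\succ0$ and $y,z\in\mathbb Y$, there exist $U,V\in\mathcal S^m$ such that $p(rw+sy+tz)=p(w)\det(rI+sU+tV)$ for all real $r,s,t$.*

**Lemma 2.2.** *Let $w\succ0$ and $z\succeq0$.*

(i) *$\lambda_i^w(y+z)\ge\lambda_i^w(y)$ for all $y$ and $i$.*

(ii) *If $w'\succeq cw$ with $c>0$, then $\operatorname{tr}_{w'}(z)\le c^{-1}\operatorname{tr}_w(z)$.*

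*Proof.* In Theorem 2.1 we have $V\succeq0$, and the numbers in (i) are the eigenvalues of $U+V$ and $U$. This proves (i). For (ii), take $y=w'$. Then $U\succeq cI$ and $p(w'+tz)=p(w)\det(U+tV)$, so $\operatorname{tr}_{w'}(z)=\operatorname{tr}(U^{-1}V)\le c^{-1}\operatorname{tr}V$. ∎

### 2.3. The smoothed support function along lines

For $w\succ0$, the support function of the base $\{u\in\mathcal K^\circ:\langle u,w\rangle=1\}$ is $\lambda_1^w$. Its standard smoothing [20, 23, 26] is $y\mapsto\mu\log E_w(y/\mu)$, where

$$E_w(y):=\sum_i\exp\lambda_i^w(y).$$

The function $E_w$ is real analytic. Indeed, the power sums of the roots are polynomials in $y$, and the exponential series converges locally uniformly for complex $y$.

We use Stahl's solution of the Bessis–Moussa–Villani conjecture [25]. It is stated there for semidefinite $V$, and the version below follows by shifting $V$ by a multiple of $I$.

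**Theorem 2.3.** *For $U,V\in\mathcal S^m$, there is a finite nonnegative measure $\nu$ on $[\lambda_{\min}(V),\lambda_{\max}(V)]$ such that $\operatorname{tr}e^{U+tV}=\int e^{ts}\,d\nu(s)$ for all $t\in\mathbb R$.*

**Proposition 2.4.** *Let $\|\cdot\|$ be a Euclidean norm on $\mathbb R^n$, let $M>0$, and let*

$$
\Theta(x):=M+\sum_jE_{w_j}(A_jx+b_j) \tag{2.2}
$$

*be a finite sum with $w_j\succ0$ and $|A_jh|_{w_j}\le\|h\|$ for all $h$. Then $\varphi:=\log(\Theta/M)$ is nonnegative, convex and $1$-Lipschitz, and $\varphi''(x)[h,h]\le\|h\|^2$. Moreover, if $\|h\|\le1/3$, then*

$$
\tfrac14\varphi''(x)[h,h]\le\varphi(x+h)-\varphi(x)-\varphi'(x)[h]\le\varphi''(x)[h,h]. \tag{2.3}
$$

*Proof.* Fix $x$ and $h$. Applying Theorems 2.1 and 2.3 to each term gives $\Theta(x+th)=\int e^{ts}d\nu(s)$ for a nonnegative measure $\nu$ on $[-\|h\|,\|h\|]$. The constant $M$ contributes an atom at $0$.

The first three derivatives of $f(t):=\varphi(x+th)$ are the mean, the variance and the third central moment of the probability measure proportional to $e^{ts}d\nu(s)$. Hence

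$$|f'|\le\|h\|,\qquad 0\le f''\le\|h\|^2,\qquad |f'''|\le2\|h\|f''.$$

If $\|h\|\le1/3$, Grönwall's inequality and $e^{2/3}<2$ give $\frac12f''(0)\le f''(t)\le2f''(0)$ on $[0,1]$. Taylor's formula now yields (2.3). ∎

**Remark 2.5.** The full Hessian is not stable in this sense. For $X=\begin{pmatrix}0&r\\ r&-t\end{pmatrix}$,

$$\log\operatorname{tr}e^X=-t/2+\log\Bigl(2\cosh\sqrt{t^2/4+r^2}\Bigr).$$

As $t\to\infty$, the second derivative in $t$ is asymptotic to $e^{-t}$ if $r=0$, and to $2r^2/t^3$ for any fixed $r>0$. The ratio is unbounded however small $r$ is.

## 3. A smoothing method with moving bases

### 3.1. Minimizing a smoothed function by ball subproblems

We first show that (2.3) suffices for the rate of ball acceleration in [6]. The scheme combines the accelerated proximal framework of [19], the amortization of inner iterations from [16], and Newton steps on contracted domains as in [10, 15].

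**Proposition 3.1.** *Let $\varphi$ be as in Proposition 2.4, and let $g:\mathbb R^n\to\mathbb R$ be convex. Suppose that $F:=\varphi+g$ has a minimizer $\hat x$ in a known ball $B(c,D)$, where $D\ge2$. For $\delta\in(0,1)$, a point $z$ with $F(z)\le F(\hat x)+\delta$ can be found by solving $O(D^{2/3}\log^2(D/\delta))$ subproblems, each minimizing $g$ plus a convex quadratic over one ball.*

*Proof.* Set

$$
\tau=\tfrac12D^{-2/3},\quad K=\Bigl\lceil\tau^{-1}\log\frac{8D}\delta\Bigr\rceil,\quad a_k=\frac{D}{(1-\tau)^k},\quad\gamma_k=\frac1{\tau^2a_{k+1}},\quad\eta_k=\frac1{2K^2a_{k+1}} .
$$

Let $v_0=c$, and let $u_0$ minimize $g$ over $B(c,D)$. Since $\varphi$ is $1$-Lipschitz, $F(u_0)-F(\hat x)\le2D$. For $k=0,\dots,K-1$, put

$$
y_k=(1-\tau)u_k+\tau v_k,\qquad g_k=g+\tfrac{\gamma_k}2\|\cdot-y_k\|^2,\qquad P_k=\varphi+g_k .
$$

Let $\bar u_k$ be the minimizer of $P_k$. We compute $u_{k+1}$ with $P_k(u_{k+1})\le P_k(\bar u_k)+\eta_k$, as described below, and set $v_{k+1}=(u_{k+1}-(1-\tau)u_k)/\tau$. Strong convexity gives $\|u_{k+1}-\bar u_k\|\le\tau/K\le1/4$.

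*The outer loop.* Put $\bar v=(\bar u_k-(1-\tau)u_k)/\tau$, so that $\|\bar v-v_{k+1}\|\le1/K$. At $x=(1-\tau)u_k+\tau\hat x$, strong convexity gives

$$P_k(x)\ge P_k(u_{k+1})-\eta_k+\tfrac{\gamma_k}2\|x-\bar u_k\|^2.$$

Here $x-y_k=\tau(\hat x-v_k)$ and $x-\bar u_k=\tau(\hat x-\bar v)$. Using the convexity of $F$ and multiplying by $2a_{k+1}$, we obtain

$$
\begin{aligned}
&2a_{k+1}\bigl(F(u_{k+1})-F(\hat x)\bigr)+\|\bar v-\hat x\|^2+\tau^{-2}\|u_{k+1}-y_k\|^2\\
&\qquad\le2a_k\bigl(F(u_k)-F(\hat x)\bigr)+\|v_k-\hat x\|^2+K^{-2}.
\end{aligned}
$$

Define $\mathcal E_k\ge0$ by

$$\mathcal E_k^2=2a_k\bigl(F(u_k)-F(\hat x)\bigr)+\|v_k-\hat x\|^2+\tau^{-2}\sum_{j<k}\|u_{j+1}-y_j\|^2 .$$

The triangle inequality gives $\mathcal E_{k+1}\le\mathcal E_k+2/K$. As $\mathcal E_0^2\le5D^2$, we have $\mathcal E_K\le4D$. It follows that $F(u_K)-F(\hat x)\le8D^2/a_K\le\delta$, so we can return $z=u_K$. It also follows that $d_k:=\|\bar u_k-y_k\|$ satisfies

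$$
\sum_{k<K}d_k\le\sum_{k<K}\Bigl(\|u_{k+1}-y_k\|^2+\tfrac12\Bigr)\le4D^{2/3}+\tfrac K2\le3K. \tag{3.1}
$$

*The inner loop.* We try the radii $r=1,2,4,\dots$ in turn. Let $z_r$ minimize $P_k$ over $B(y_k,r)$, and put $\theta=1/(6r)$. Start from the minimizer $z$ of $g_k$ over $B(y_k,r)$, for which $P_k(z)-P_k(z_r)\le2r$. Then repeatedly replace $z$ by the solution $z^+$ of

$$
\min_x\ \varphi'(z)[x-z]+\varphi''(z)[x-z,x-z]+g_k(x)\quad\text{s.t.}\quad x\in(1-\theta)z+\theta B(y_k,r).
$$

The feasible set is a ball of diameter $1/3$ that contains $z$ and lies in $B(y_k,r)$. With $h=\theta(z_r-z)$, it contains $z+h$ and hence $z+h/4$. We use the upper bound in (2.3) and the optimality of $z^+$, then the lower bound in (2.3), and finally convexity:

$$
\begin{aligned}
P_k(z^+)-P_k(z)&\le\tfrac14\varphi'(z)[h]+\tfrac1{16}\varphi''(z)[h,h]+\tfrac14\bigl(g_k(z+h)-g_k(z)\bigr)\\
&\le\tfrac14\bigl(P_k(z+h)-P_k(z)\bigr)\le-\tfrac\theta4\bigl(P_k(z)-P_k(z_r)\bigr).
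\end{aligned}
$$

After $\lceil24r\log(2r/\eta_k)\rceil$ repetitions, we have $P_k(z)\le P_k(z_r)+\eta_k$ and $\|z-z_r\|\le1/4$.

If now $\|z-y_k\|\le r/2$, then $z_r$ is interior to $B(y_k,r)$. Thus $z_r=\bar u_k$, and we accept $u_{k+1}=z$. This test succeeds once $r\ge2d_k+1/2$, so the last radius is at most $4d_k+1$. Iteration $k$ therefore uses $O((1+d_k)\log(D/\delta))$ subproblems. Summing with (3.1) completes the proof. ∎

### 3.2. Algorithm

The norm used with a base must be large enough for Proposition 2.4, yet small enough to keep a solution nearby. The next definition records both requirements.

**Definition 3.2.** A positive definite quadratic form $Q$ on $\mathbb Y$ is an *$R$-rounding at $w\succ0$* if $|Ah|_w^2\le Q(Ah)$ for all $h\in\mathbb R^n$ and $Q(s^*)\le R^2$.

**Lemma 3.3 (Centering).** *Suppose that Assumption 1.1 holds. Let $w=S(\bar x)\succ0$, let $\bar\Delta>0$ satisfy $\psi(\bar x)-\psi^*\le\bar\Delta$, and let $Q$ be an $R$-rounding at $w$ with $R\ge1$. For $M\ge1$, put*

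$$\beta:=28+2\log M,\qquad\|h\|:=\beta\sqrt{Q(Ah)} .$$

*Let $\Theta$ be as in (2.2) for this norm, with $E_w(-\beta S(x))$ among its terms. Define*

$$
F(x):=\log\frac{\Theta(x)}M+\frac{Q(S(x))}{R^2}+\frac{14(\psi(x)-\psi^*)}{\bar\Delta},
$$

*and suppose that $\inf F\le6$. Then $O((\beta R)^{2/3}\log^2(\beta R))$ steps produce a point $z$ with $F(z)\le\inf F+1/R$ and*

$$
S(z)\succeq-\tfrac12w,\qquad\psi(z)-\psi^*\le\tfrac12\bar\Delta, \tag{3.2}
$$

$$
\Theta(z)\le CM,\qquad Q(S(z))\le14R^2, \tag{3.3}
$$

$$
\Theta'(z)[z-x^*]\le9CM. \tag{3.4}
$$

We call $z$ a *center* for $(\bar x,\bar\Delta,Q,\Theta)$. The value $\psi^*$ only shifts $F$ by a constant, so it is not needed to compute $z$.

*Proof.* Denote the three terms of $F$ by $\varphi$, $q$ and $\pi$. Consider any $x$ with $F(x)\le7$, and let $t=\max\{0,-\lambda_m^w(S(x))\}$. The point $(x+t\bar x)/(1+t)$ is feasible, so convexity gives $\pi(x)\ge-14t$. Also, $\varphi(x)\ge\beta t-\log M$. Hence $(\beta-14)t\le7+\log M$, that is, $t\le1/2$.

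Since $\varphi,q\ge0$, we deduce that $|\pi(x)|\le7$ and $\varphi(x)+q(x)\le14$. Thus (3.2) and (3.3) hold throughout $\{F\le7\}$.

Put $\rho=\beta R$, and compute the minimizer $c$ of $q$ in one step. Then $q(x)=q(c)+\|x-c\|^2/\rho^2$. Therefore $\{F\le7\}\subseteq B(c,4\rho)$, and $F$ has a minimizer in this ball. Apply Proposition 3.1 with $g=q+\pi$, $D=4\rho$ and $\delta=1/(50\rho^2)$. After scaling, its subproblems have the form (1.2). Its output $z$ satisfies $F(z)\le\inf F+\delta\le7$.

It remains to prove (3.4). We have $\|z-x^*\|\le\beta(\sqrt{14}R+R)\le5\rho$. For $\alpha\in(0,1]$,

$$
-\delta\le F(z+\alpha(x^*-z))-F(z)\le\alpha\varphi'(z)[x^*-z]+\tfrac{25}2\alpha^2\rho^2+\alpha\bigl(g(x^*)-g(z)\bigr).
$$

Now $g(x^*)\le1$ and $g(z)\ge-7$. Taking $\alpha=1/(25\rho^2)$ gives $\varphi'(z)[z-x^*]\le9$. Multiplying by $\Theta(z)\le CM$ proves (3.4). ∎

Our method for general hyperbolicity cones sums the exponential terms over a geometric range of smoothing parameters. The sum acts like a logarithmic barrier on positive eigenvalues, and like an exponential penalty on negative ones.

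---

**Algorithm 3.1.** Smoothing with moving bases for (1.1).

**Require.** $x^0$, $\kappa$ and $\Delta$ from Assumption 1.1, and $\epsilon\in(0,1/(2\kappa)]$.

**Step 1.** Let $J$ be the least positive integer for which

$$M=mJ,\qquad\beta=28+2\log M,\qquad R=\sqrt{240\,CM\kappa/\epsilon}$$

satisfy $2^{J-1}\ge\beta(1+4R)$. Set $\Delta_0=\Delta$ and $k=0$.

**Step 2.** Let $w=S(x^k)$. Compute a center $z^k$ for $(x^k,\Delta_k,\|\cdot\|_w^2,\Theta)$, where

$$\Theta(x)=M+\sum_{j=0}^{J-1}E_w\bigl(-2^{-j}\beta S(x)\bigr).$$

**Step 3.** Set

$$x^{k+1}=\tfrac{1-\epsilon}2(x^k+z^k)+\epsilon x^0,\qquad\Delta_{k+1}=\tfrac34\Delta_k+\epsilon\Delta .$$

If $k+1\ge4\log(1/\epsilon)$, return $x^{k+1}$. Otherwise increase $k$ by one and repeat from Step 2.

---

### 3.3. Complexity analysis

We maintain the relations

$$
S(x^k)\succeq\epsilon S(x^0),\qquad\psi(x^k)-\psi^*\le\Delta_k, \tag{3.5}
$$

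which hold for $k=0$. The first one implies that $x^k$ is strictly feasible and that $s^*\preceq(\kappa/\epsilon)S(x^k)$.

**Lemma 3.4.** *Suppose that (3.5) holds at index $k$, and that $z^k$ satisfies (3.2) with $w=S(x^k)$ and $\bar\Delta=\Delta_k$. Then Step 3 gives*

$$
S(x^{k+1})\succeq\tfrac14\bigl(S(x^k)+S(z^k)\bigr)+\epsilon S(x^0), \tag{3.6}
$$

*and (3.5) holds at index $k+1$. Moreover, $\Delta_j\le5\epsilon\Delta$ whenever $j\ge4\log(1/\epsilon)$.*

*Proof.* By (3.2), $S(x^k)+S(z^k)\succ0$. Since $S$ is affine and $\epsilon\le1/2$, we obtain (3.6) and the first relation in (3.5). The second follows from (3.2) and the convexity of $\psi$. Finally, $\Delta_j\le((3/4)^j+4\epsilon)\Delta$ and $\log(4/3)>1/4$. ∎

**Theorem 3.5 (Complexity bound for hyperbolicity cones).** *Suppose that Assumption 1.1 holds and $0<\epsilon\le1/(2\kappa)$. Then Algorithm 3.1 is well defined, and every $x^k$ is strictly feasible. It returns a point $x$ with $\psi(x)-\psi^*\le5\epsilon\Delta$ after*

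$$O\bigl((m\kappa/\epsilon)^{1/3}\log^4(m/\epsilon)\bigr)$$

*steps, where the implied constant is absolute.*

*Proof.* We show by induction that (3.5) holds and that $\|s^*\|_{S(x^k)}\le R$. As $|\cdot|_w\le\|\cdot\|_w$, the latter inequality makes $\|\cdot\|_w^2$ an $R$-rounding at $w=S(x^k)$. For $k=0$, we have $\|s^*\|^2_{S(x^0)}\le m\kappa^2\le R^2$.

Suppose that both claims hold at index $k$. Since $s^*\succeq0$, we have $\Theta(x^*)\le2M$, and so $F(x^*)\le\log2+1$. Thus Lemma 3.3 applies, and Lemma 3.4 gives (3.5) at index $k+1$.

Let $s=S(z^k)$. By (3.2) and (3.3), all $\lambda_i^w(s)$ lie in $[-1/2,4R]$. Put $\beta_j=2^{-j}\beta$ and

$$
\chi(t)=-\sum_{j=0}^{J-1}e^{-\beta_jt},\qquad\Xi(y)=\sum_i\chi(\lambda_i^w(y)),
$$

so that $\Theta=M-\Xi\circ S$. Inequality (3.4) reads $\Xi'(s)[s^*-s]\le9CM$. Furthermore,

$$\Xi'(s)[s]=\sum_{i,j}\beta_j\lambda_i^w(s)\,e^{-\beta_j\lambda_i^w(s)}\le mJ=M.$$

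Consequently,

$$
\Xi'(s)[s^*]\le10CM. \tag{3.7}
$$

We next compare $\chi$ with a logarithm. For $t\in[-1/2,4R]$, we have $\beta_0>1/(1+t)\ge\beta_{J-1}$. Hence some $j$ satisfies $\frac1{2(1+t)}<\beta_j\le\frac1{1+t}$. For this $j$ we have $\beta_jt<1$, so

$$\chi'(t)\ge\beta_je^{-\beta_jt}>\frac1{6(1+t)} .$$

Thus $\chi(t)-\frac16\log(1+t)$ is increasing on a neighborhood of $[-1/2,4R]$. By Lemma 2.2(i) and (2.1), the function

$$\alpha\mapsto\Xi(s+\alpha s^*)-\tfrac16\log\frac{p(w+s+\alpha s^*)}{p(w)}$$

is nondecreasing near $0$. Differentiating at $0$ and using (3.7), we get $\operatorname{tr}_{w+s}(s^*)\le60CM$.

Let $w^+=S(x^{k+1})$. By (3.6) and Lemma 2.2(ii), $\operatorname{tr}_{w^+}(s^*)\le240CM$. All $\lambda_i^{w^+}(s^*)$ lie in $[0,\kappa/\epsilon]$, and therefore

$$\|s^*\|_{w^+}^2\le\frac\kappa\epsilon\operatorname{tr}_{w^+}(s^*)\le R^2 .$$

This completes the induction. The accuracy of the output follows from Lemma 3.4.

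Since $\kappa\le1/\epsilon$, both $J$ and $\beta$ are $O(\ell)$. Hence $(\beta R)^{2/3}=O(\ell(m\kappa/\epsilon)^{1/3})$. There are $O(\ell)$ centers, and Lemma 3.3 gives the stated count. ∎

## 4. The method for semidefinite constraints

In this section $\mathcal K=\mathcal S^m_-$ and $Ah=\sum_ih_iA_i$. After a congruence transformation we may assume that $S(x^0)=I$, so that $0\preceq s^*\preceq\kappa I$. Since $A$ is injective, $n\le m^2$.

### 4.1. Algorithm

We replace $\|\cdot\|_w^2$ by a form $V\mapsto\operatorname{tr}(ZV^2)$ with a matrix weight $Z$. For $Z\succ0$, let $H(Z)$ be the positive definite matrix with entries $\operatorname{tr}(ZA_iA_j)$, and define

$$\Psi(Z):=\frac mn\sum_{i,j}\bigl(H(Z)^{-1}\bigr)_{ij}A_iA_j .$$

This matrix analogue of leverage scores is computed in one step. The linear map $B\mapsto\sum_{i,j}B_{ij}A_iA_j$ sends $hh^\top$ to $(Ah)^2$, so it preserves the semidefinite order. Together with $hh^\top\preceq(h^\top H(Z)h)H(Z)^{-1}$, this gives

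$$
\langle Z,\Psi(Z)\rangle=m,\qquad 0\preceq\Psi(Z')\preceq\Psi(Z)\quad\text{if }Z'\succeq Z, \tag{4.1}
$$

$$
(Ah)^2\preceq\frac nm\operatorname{tr}\bigl(Z(Ah)^2\bigr)\,\Psi(Z). \tag{4.2}
$$

For $Y\succ0$ and $P\succeq0$, the parallel sum [1] is $Y\!:\!P=Y-Y(Y+P)^{-1}Y$. It satisfies

$$v^\top(Y\!:\!P)v=\min_{v_1+v_2=v}\bigl(v_1^\top Yv_1+v_2^\top Pv_2\bigr).$$

Hence $0\preceq Y\!:\!P\preceq Y$ and $Y\!:\!P\preceq P$. Moreover, for $\sigma\ge0$,

$$
Y\succeq\sigma\xi\xi^\top\ \text{ and }\ P\succeq\sigma\xi\xi^\top\quad\Longrightarrow\quad Y\!:\!P\succeq\tfrac\sigma2\xi\xi^\top. \tag{4.3}
$$

Finally, the Golden–Thompson inequality $\operatorname{tr}e^{X+N}\le\operatorname{tr}(e^Xe^N)$ gives

$$
\operatorname{tr}e^{X+N}\le\operatorname{tr}e^X+2\langle e^X,N\rangle\qquad\text{if }0\preceq N\preceq I. \tag{4.4}
$$

---

**Algorithm 4.1.** Smoothing with moving bases for $\mathcal K=\mathcal S^m_-$.

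**Require.** The data of Algorithm 3.1, with $S(x^0)=I$.

**Step 1.** Let $T\ge2$ be the least integer for which

$$M=mT,\qquad\beta=28+2\log M,\qquad R=2T\sqrt{Cn\kappa/\epsilon}$$

satisfy $(1+\frac1{2\beta})^{T-1}>R^2$. Let $Q_0$ be the form from Lemma 4.1 below. Set $\Delta_0=\Delta$ and $k=0$.

**Step 2.** Let $Y_0=W=S(x^k)$. For $t=0,\dots,T-1$, compute a center $z_t$ for $(x^k,\Delta_k,Q_k,\Theta_t)$, where

$$\Theta_t(x)=M+E_W(-\beta S(x))+E_{Y_t}\bigl(\beta(Y_t-W-S(x))\bigr),$$

and set

$$X_t=\beta Y_t^{-1/2}(Y_t-W-S(z_t))Y_t^{-1/2},\qquad Z_t=Y_t^{-1/2}e^{X_t}Y_t^{-1/2},$$

$$Y_{t+1}=Y_t+\beta^{-1}\bigl(Y_t\!:\!\Psi(Z_t)\bigr).$$

Then let

$$z^k=z_{T-1},\qquad\bar Z=\sum_{t<T}Z_t,\qquad Q_{k+1}(V)=\frac{2n}{\epsilon m}\operatorname{tr}(\bar ZV^2).$$

**Step 3.** Proceed as in Step 3 of Algorithm 3.1.

---

Step 2 enlarges $Y_t$ geometrically in the directions where it does not yet dominate $\Psi(Z_t)$. We will show that $Y_t$ always stays below $2(W+S(z_t))$, so this growth cannot continue for long.

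### 4.2. Complexity analysis

The initial rounding combines matrix multiplicative weights [2] with the approach to John ellipsoids in [9].

**Lemma 4.1.** *With the parameters of Algorithm 4.1, an $R$-rounding $Q_0$ at $I$ can be computed in $T$ steps.*

*Proof.* Let $U_0=0$ and $U_{t+1}=U_t+I\!:\!\Psi(e^{U_t})$ for $t<T$. By (4.4) and (4.1), $\operatorname{tr}e^{U_t}\le m+2mt\le3M$ for $t\le T$. In particular, $U_T\preceq\frac\beta2I$.

Put $Z=\sum_{t<T}e^{U_t}$. If $\Psi(Z)\not\preceq I$, then $\Psi(Z)\succeq\xi\xi^\top$ for a unit vector $\xi$. By (4.1) and (4.3), this gives $U_T\succeq\frac T2\xi\xi^\top$, so $T\le\beta$. But the choice of $T$ implies $T>2\beta$, because $R^2>e$. Hence $\Psi(Z)\preceq I$.

Define $Q_0(V)=\frac nm\operatorname{tr}(ZV^2)$. Then (4.2) gives $|Ah|_I^2\le Q_0(Ah)$, and $Q_0(s^*)\le3nT^2\kappa^2\le R^2$. ∎

**Lemma 4.2.** *Suppose that Assumption 1.1 holds, that (3.5) holds at index $k$, and that $Q_k$ is an $R$-rounding at $W=S(x^k)$. Then Step 2 of Algorithm 4.1 is well defined, and*

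(i) *$Y_t\preceq2(W+S(z_t))\preceq R^2W$ for all $t<T$;*

(ii) *$\langle Z_t,s^*\rangle\le2CM$ for all $t<T$;*

(iii) *$\Psi(\bar Z)\preceq Y_{T-1}$.*

*Proof.* Since $Y_t\succeq W$, each $\Theta_t$ has the form required in Lemma 3.3. Let $F_t$ be the corresponding function. We prove by induction that $\inf F_t\le2+4t/T$, so that all the centers can be computed. For $t=0$, this follows from $\Theta_0(x^*)\le M+2m\le2M$.

Suppose that it holds for $t$. Write $P=Y_t\!:\!\Psi(Z_t)$ and $V=\beta(Y_{t+1}-W-S(z_t))$. Since $Y_{t+1}\succeq Y_t$, the Courant–Fischer formula gives $\lambda_i^{Y_{t+1}}(V)\le\max\{0,\lambda_i^{Y_t}(V)\}$. Using this, (4.4) and (4.1), we obtain

$$
\begin{aligned}
E_{Y_{t+1}}(V)&\le m+\operatorname{tr}\exp\bigl(X_t+Y_t^{-1/2}PY_t^{-1/2}\bigr)\\
&\le m+\operatorname{tr}e^{X_t}+2\langle Z_t,P\rangle\le\operatorname{tr}e^{X_t}+3m .
\end{aligned}
$$

Thus $\Theta_{t+1}(z_t)\le\Theta_t(z_t)+3m\le(1+3/T)\Theta_t(z_t)$. As $R\ge T$, it follows that

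$$\inf F_{t+1}\le F_t(z_t)+3/T\le\inf F_t+4/T,$$

which completes the induction.

We now prove (i). By (3.3), $X_t\preceq\log(CM)I=\frac\beta2I$, and this is the first inequality. For the second, the rounding property and (3.3) give

$$|S(z_t)-s^*|_W\le\sqrt{Q_k(S(z_t)-s^*)}\le5R .$$

Hence $2(W+S(z_t))\preceq2(1+\kappa/\epsilon+5R)W\preceq R^2W$.

For (ii), let $X'=-\beta W^{-1/2}S(z_t)W^{-1/2}$ and $Z'=W^{-1/2}e^{X'}W^{-1/2}$. Then (3.4) reads

$$\beta\langle Z'+Z_t,\,s^*-S(z_t)\rangle\le9CM .$$

We have $\langle Z',s^*\rangle\ge0$. Since $-ue^u\le1$ for real $u$, we also have $\beta\langle Z',S(z_t)\rangle=-\operatorname{tr}(X'e^{X'})\le m$ and

$$\beta\langle Z_t,S(z_t)\rangle\le\beta\langle Z_t,W+S(z_t)\rangle=\beta\operatorname{tr}e^{X_t}-\operatorname{tr}(X_te^{X_t})\le\beta CM+m .$$

Therefore $\langle Z_t,s^*\rangle\le CM+(9CM+2m)/\beta\le2CM$.

Finally, suppose that (iii) fails. Then $Y_{T-1}^{-1/2}\Psi(\bar Z)Y_{T-1}^{-1/2}$ has a unit eigenvector $v$ with eigenvalue greater than $1$. The vector $\xi=Y_{T-1}^{1/2}v$ satisfies $\Psi(\bar Z)\succeq\xi\xi^\top$. Define

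$$\sigma_t:=\max\{\sigma:Y_t\succeq\sigma\xi\xi^\top\}=\bigl(\xi^\top Y_t^{-1}\xi\bigr)^{-1}.$$

This sequence is nondecreasing, and $\sigma_{T-1}=1$. For $t<T-1$, relation (4.1) gives

$$\Psi(Z_t)\succeq\Psi(\bar Z)\succeq\sigma_t\xi\xi^\top .$$

By (4.3) and the update of $Y_t$, we conclude that $\sigma_{t+1}\ge(1+\frac1{2\beta})\sigma_t$. The choice of $T$ then yields $\sigma_{T-1}>R^2\sigma_0$. On the other hand, (i) gives $Y_{T-1}\preceq R^2Y_0$, and so $\sigma_{T-1}\le R^2\sigma_0$. This contradiction proves (iii). ∎

**Theorem 4.3 (Complexity bound for semidefinite constraints).** *Suppose that Assumption 1.1 holds with $\mathcal K=\mathcal S^m_-$, and that $0<\epsilon\le1/(2\kappa)$. Then Algorithm 4.1 is well defined, and every $x^k$ is strictly feasible. It returns a point $x$ with $\psi(x)-\psi^*\le5\epsilon\Delta$ after*

$$O\bigl((n\kappa/\epsilon)^{1/3}\log^7(m/\epsilon)\bigr)$$

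*steps, where the implied constant is absolute.*

*Proof.* We show by induction that (3.5) holds and that $Q_k$ is an $R$-rounding at $S(x^k)$. The case $k=0$ follows from Lemma 4.1.

Suppose that both claims hold at index $k$. Lemma 3.4 gives (3.5) at index $k+1$. By (3.6) and Lemma 4.2(i),

$$S(x^{k+1})\succeq\tfrac18Y_{T-1}+\epsilon I .$$

Let $h$ satisfy $Q_{k+1}(Ah)\le1$. Then (4.2) and Lemma 4.2(iii) give $(Ah)^2\preceq\frac\epsilon2Y_{T-1}$. Hence

$$\pm Ah\preceq\frac{(Ah)^2}{4\epsilon}+\epsilon I\preceq\tfrac18Y_{T-1}+\epsilon I\preceq S(x^{k+1}).$$

By homogeneity, this is the first requirement of Definition 3.2. For the second, we use $(s^*)^2\preceq\kappa s^*$ and Lemma 4.2(ii):

$$Q_{k+1}(s^*)\le\frac{2n\kappa}{\epsilon m}\langle\bar Z,s^*\rangle\le\frac{2n\kappa}{\epsilon m}\cdot2CmT^2=R^2 .$$

This completes the induction. The accuracy of the output follows from Lemma 3.4.

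We have $\beta=O(\ell)$ and $T=O(\ell^2)$, so $(\beta R)^{2/3}=O(\ell^2(n\kappa/\epsilon)^{1/3})$. The algorithm computes $O(\ell^3)$ centers and $O(\ell^3)$ values of $\Psi$. Lemma 3.3 now gives the stated count. ∎

The next application needs neither a starting point nor the parameters $\kappa$ and $\Delta$.

**Corollary 4.4 (Spectral norm approximation).** *Let $B(x)=B_0+\sum_{i=1}^nx_iB_i$, where the $B_i$ are arbitrary real $m_1\times m_2$ matrices. Let $m=m_1+m_2$ and $\epsilon\in(0,1)$. A point $x$ with*

$$\|B(x)\|_2\le(1+\epsilon)\min_y\|B(y)\|_2$$

*can be found in $\widetilde O((\min\{m,n\}/\epsilon)^{1/3})$ steps, in which all subproblems are convex trust-region problems.*

*Proof.* After removing redundant variables, we may assume that $B_1,\dots,B_n$ are linearly independent. Let $\nu^*$ be the minimum value, and consider

$$
\min_{x,t}\ t\qquad\text{s.t.}\qquad\begin{pmatrix}tI&B(x)\\B(x)^\top&tI\end{pmatrix}\succeq0 .
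$$

Take any $x'$ and put $\nu=\|B(x')\|_2$. If $\nu=0$, we are done. Otherwise, start from $(x',2\nu)$. The initial slack is at least $\nu I$, and an optimal slack is at most $2\nu^*I$. Thus Assumption 1.1 holds with $\kappa=2$ and $\Delta=2\nu$. With a parameter $\epsilon'\le1/4$, the better of Theorems 3.5 and 4.3 returns $x$ with

$$\|B(x)\|_2\le\nu^*+10\epsilon'\nu .$$

A minimizer of the Frobenius norm of $B(x)$ has $\nu\le\sqrt m\,\nu^*$. Starting there, $\lceil\log_2m\rceil$ runs with $\epsilon'=1/20$ reduce $\nu$ to at most $3\nu^*$. One further run with $\epsilon'=\epsilon/30$ gives the result. ∎

## 5. Concluding remarks

Under Assumption 1.1, smoothing with a moving base needs polynomially fewer steps than the interior point bound $\sqrt N$ whenever $\epsilon\le1/(2\kappa)$ and $\kappa/\epsilon\le N^{1/2-c}$ for a fixed $c>0$, up to logarithmic factors. Here $N=m$ for hyperbolicity cones and $N=\min\{m,n\}$ for semidefinite constraints. We close with two comments.

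**A first-order variant.** In Lemma 3.3, the function $\varphi$ has a $1$-Lipschitz gradient and $F$ is $2/(\beta R)^2$-strongly convex. A center can therefore also be computed by $O(\beta R\log(\beta R))$ iterations of the accelerated proximal gradient method [5] with restarts. Under the same assumptions, both algorithms then use $\widetilde O((N\kappa/\epsilon)^{1/2})$ gradients of the smoothing and proximal steps of $\psi$. The norm for these proximal steps changes only $O(\log(1/\epsilon))$ times.

**Scope and open questions.** Unlike [26], our results require a convex objective and an affine constraint map, and only the outer iterates are feasible. The dependence on $\kappa/\epsilon$ is polynomial, so interior point bounds remain better at high accuracy. We have not optimized the constants, and we make no claim about bit complexity or the best running time. The inner method uses only stability of curvature along lines, in the spirit of Bach's condition [4], so it may extend to other cones. It is also open whether $m$ can be replaced by $n$ for every hyperbolicity cone, since section 4 relies on matrix multiplication.

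## References

[1] W. N. Anderson Jr. and R. J. Duffin, *Series and parallel addition of matrices*, J. Math. Anal. Appl., 26 (1969).

[2] S. Arora and S. Kale, *A combinatorial, primal-dual approach to semidefinite programs*, J. ACM, 63 (2016).

[3] A. Auslender, R. Shefi, and M. Teboulle, *A moving balls approximation method for a class of smooth constrained minimization problems*, SIAM J. Optim., 20 (2010).

[4] F. Bach, *Self-concordant analysis for logistic regression*, Electron. J. Stat., 4 (2010).

[5] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009).

[6] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, *Acceleration with a ball optimization oracle*, NeurIPS, 2020.

[7] H. H. Chin, A. Mądry, G. L. Miller, and R. Peng, *Runtime guarantees for regression problems*, ITCS, 2013.

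[8] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng, *Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs*, STOC, 2011.

[9] M. B. Cohen, B. Cousins, Y. T. Lee, and X. Yang, *A near-optimal algorithm for approximating the John ellipsoid*, COLT, 2019.

[10] N. Doikov and Yu. Nesterov, *Convex optimization based on global lower second-order models*, NeurIPS, 2020.

[11] L. Gårding, *An inequality for hyperbolic polynomials*, J. Math. Mech., 8 (1959).

[12] O. Güler, *Hyperbolic polynomials and interior point methods for convex programming*, Math. Oper. Res., 22 (1997).

[13] J. W. Helton and V. Vinnikov, *Linear matrix inequality representation of sets*, Comm. Pure Appl. Math., 60 (2007).

[14] A. Jambulapati, Y. P. Liu, and A. Sidford, *Improved iteration complexities for overconstrained p-norm regression*, STOC, 2022.

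[15] S. P. Karimireddy, S. U. Stich, and M. Jaggi, *Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients*, arXiv:1806.00413, 2018.

[16] D. Kovalev and A. Gasnikov, *The first optimal acceleration of high-order methods in smooth convex optimization*, NeurIPS, 2022.

[17] Y. T. Lee and A. Sidford, *Path finding methods for linear programming*, FOCS, 2014.

[18] A. S. Lewis, P. A. Parrilo, and M. V. Ramana, *The Lax conjecture is true*, Proc. Amer. Math. Soc., 133 (2005).

[19] R. D. C. Monteiro and B. F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM J. Optim., 23 (2013).

[20] Yu. Nesterov, *Smoothing technique and its applications in semidefinite optimization*, Math. Program., 110 (2007).

[21] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

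[22] J. Peña and N. Soheili, *Solving conic systems via projection and rescaling*, Math. Program., 166 (2017).

[23] J. Renegar, *Accelerated first-order methods for hyperbolic programming*, Math. Program., 173 (2019).

[24] Z. Song and R. Zhang, *A matrix Lee–Sidford barrier and faster semidefinite programming*, arXiv:2611.30757, 2026.

[25] H. R. Stahl, *Proof of the BMV conjecture*, Acta Math., 211 (2013).

[26] J. Xu, T. K. Pong, and N.-S. Sze, *A smoothing moving balls approximation method for a class of conic-constrained difference-of-convex optimization problems*, arXiv:2505.12314, 2025.
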